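# Limits of half-integrality and dual integrality for the mixed postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard linear programming relaxation of the mixed postman problem is half-integral, and its value is an integer whenever the costs are. We study how far it can be tightened without losing these properties. When the odd-cut constraints are added, every rational polytope appears as a face, up to affine isomorphism, and the largest denominator on graphs with at most $m$ edges and arcs is $2^{\Theta(m)}$. Unless P = NP, every polynomial-time solvable tightening that implies the odd-cut constraints at the vertices of degree three has denominators exceeding $m^{1/2-\epsilon}$ on infinitely many cubic graphs. Under the same assumption, every polynomial-time solvable tightening with integer values has integrality ratio at least $4/3$. This bound holds on classes of graphs where the standard relaxation has ratio at most $4/3+\epsilon$, and where the degree-three constraints lower the ratio to $1+\epsilon$.

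*Mathematics Subject Classification:* 05C45, 68Q17, 90C35, 90C57.
*Keywords and phrases:* half-integrality, integrality ratio, linear programming relaxation, mixed graph, odd cut, postman problem.

## 1 Introduction

A postman has to walk along every street of a town, obeying the one-way signs, and return to his starting point as cheaply as possible. This is the *mixed postman problem*, in which two-way streets are the edges of a mixed graph and one-way streets are its arcs. Edmonds and Johnson [5] solved it in polynomial time when all streets are of the same kind. Papadimitriou [11] proved that the general case is NP-hard, and Raghavachari and Veerasamy [13] gave a $\frac32$-approximation algorithm.

The standard linear programming relaxation has very simple solutions. Its extreme points are half-integral [10, 14, 16], and Zaragoza Martínez [17] showed that its dual has integral optimal solutions. He proposed tightening the relaxation with valid inequalities, such as the odd-cut constraints, and asked whether the structure of the primal and dual solutions could be used for approximation. The odd-cut constraints give an integral polyhedron on series-parallel graphs [18]. In general they leave fractional extreme points, and several further families of inequalities have been found to cut these off [3, 4].

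We ask how much tighter the relaxation can become if its solutions are to remain simple. We begin with the odd-cut relaxation. It has a copy of every rational polytope among its faces (Theorem 4.1.1), and both its primal and its dual solutions can need exponential denominators (Theorem 4.1.2).

Our main results concern *all* tightenings that can be solved in polynomial time, whatever inequalities or extra variables they use, and assume P $\ne$ NP. If such a tightening implies the odd-cut constraints at the vertices of degree three, then it needs denominators above $m^{1/2-\epsilon}$, where $m$ is the number of edges and arcs (Theorem 4.2.3). Thus no tractable family of further inequalities can restore half-integrality. If instead it keeps the primal or the dual structure described in [17], then its integrality ratio is at least $\frac43$. This remains true on classes of graphs where the standard relaxation comes arbitrarily close to $\frac43$, although the degree-three constraints bring the ratio arbitrarily close to $1$ (Theorems 4.3.1 and 4.3.2). We know of no earlier unbounded lower bound on the denominators of the odd-cut relaxation, and of no earlier bound of either kind for arbitrary tightenings.

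The result closest in spirit is due to Rodríguez-Heck et al. [15], who showed that, under mild conditions, the edge relaxation of the stable set problem cannot be tightened without losing persistency. Průša and Werner [12] embedded arbitrary linear programs in the relaxations of several other problems. Abdi et al. [1] showed that solutions whose denominator is an unrestricted power of two can be found in polynomial time.

Our two reductions borrow known ideas. The first passes through flows with equality constraints between arcs, which Itai [8] used to represent linear programs. The second encodes an assignment by tables whose power sums are polynomials of low degree, and recovers it from a root common to all clauses. This method comes from OpenAI's 2026 hardness proof for the closest vector problem; see also Hair and Sahai [7]. We adapt it to denominators, where nonnegativity allows a short analysis.

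## 2 Preliminaries

Our mixed graphs $M=(V,E,A)$ are strongly connected and have no loops. A *link* is an edge or an arc, parallel links are allowed, and $m=|E\cup A|$. For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$, and let $d(S)=|\delta(S)|$. We call $S$ *odd* if $d(S)$ is odd. Note that $d(S)\equiv\sum_{v\in S}d(v)\pmod 2$. We call $M$ *cubic* if $d(v)=3$ for all $v\in V$. For a set $F$ of links, $x(F)$ stands for $\sum_{e\in F}x_e$. The *denominator* of a rational number or vector $x$ is the least positive integer $q$ such that $qx$ is integral.

Give each edge a reference orientation. A *circulation* is a vector $f\in\mathbb R^{E\cup A}$, of arbitrary signs, that satisfies flow conservation at every vertex. Let $\omega(0)=2$, and let $\omega(s)=|s|$ for every other integer $s$. An integral circulation $f$ with $f_a\ge1$ on all arcs gives a postman tour that traverses each arc $a$ exactly $f_a$ times and each edge $e$ exactly $\omega(f_e)$ times. We identify tours with their incidence vectors. Their convex hull is $\mathcal P(M)$, and their minimum cost is $\mathrm{OPT}(M,c)$.

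The *standard relaxation* is

$$\mathcal Q(M)=\{x\ge\mathbf 1:\text{ some circulation } f \text{ has } f_a=x_a \text{ on } A \text{ and } |f_e|\le x_e \text{ on } E\}.\tag{1}$$

In the variables $x_a$ and $x_{e^\pm}=\frac12(x_e\pm f_e)$ it is described by flow conservation and the bounds $x_a\ge1$, $x_{e^+}+x_{e^-}\ge1$, $x_{e^\pm}\ge0$. We write $\mathcal Q^1(M)$ for the polyhedron in these variables.

**Theorem 2.1 ([17, Theorems 4.2.1 and 4.3.1])** *An extreme point of $\mathcal Q^1(M)$ is integral except on edges with $x_{e^+}=x_{e^-}=\frac12$. For $c\in\mathbb Z_+^{E\cup A}$, the dual program has an integral optimal solution.*

A tour crosses each cut an even number of times, so it satisfies the *odd-cut constraints*

$$x(\delta(S))\ge d(S)+1\quad\text{for all odd } S\subseteq V.\tag{2}$$

Adding them to $\mathcal Q(M)$ and $\mathcal Q^1(M)$ gives $\mathcal O(M)$ and $\mathcal O^1(M)$. Adding to $\mathcal Q(M)$ only the constraints

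$$x(\delta(v))\ge4\quad\text{for all } v\in V \text{ with } d(v)=3\tag{3}$$

gives $\mathcal T(M)$. Hence $\mathcal P(M)\subseteq\mathcal O(M)\subseteq\mathcal T(M)\subseteq\mathcal Q(M)$.

A *tightening* $\mathcal R$ on a class $\mathcal C$ of mixed graphs assigns to each $M\in\mathcal C$ a rational polyhedron with $\mathcal P(M)\subseteq\mathcal R(M)\subseteq\mathcal Q(M)$. For $c\in\mathbb Z_+^{E\cup A}$, its *value* is

$$L_{\mathcal R}(M,c)=\min\{c^\top x:x\in\mathcal R(M)\}.$$

We call $\mathcal R$ *tractable* if this value can be computed in polynomial time. Its *integrality ratio* is the supremum of $\mathrm{OPT}(M,c)/L_{\mathcal R}(M,c)$ over all $M\in\mathcal C$ and $c\ne\mathbf 0$. Its *fractionality* on $M$ is the largest denominator of $L_{\mathcal R}(M,c)$ over all $c\in\mathbb Z_+^{E\cup A}$.

Small fractionality is a weak requirement. Suppose that $\mathcal R(M)$ is given by a linear program with integer data, in which the coordinates of $x$ are integer combinations of the variables. The fractionality is at most $k$ if the primal always has an optimal solution of denominator at most $k$, and also if the dual does. A tightening that keeps either conclusion of Theorem 2.1 has fractionality $1$.

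Finally, a *system* is a set of constraints

$$Bt=b,\qquad \mathbf 0\le t\le\mathbf 1,\tag{4}$$

where $B\in\mathbb Z^{\ell\times n}$ has no zero column and $b\in\mathbb Z^\ell$. Its *size* is $\ell+n+\sum_{i,j}|B_{ij}|+\sum_i|b_i|$.

## 3 Two reductions

We first represent a system by a mixed graph, and then a Boolean formula by a system.

### 3.1 From systems to mixed graphs

A *bundled digraph* is a strongly connected digraph $D$ in which each arc is labelled *fixed*, *free*, or *bundled*. The bundled arcs are partitioned into *bundles*. Each bundle is cyclically ordered, and $\hat a$ denotes the successor of $a$. Let $\mathcal G(D)$ be the set of circulations $g$ of $D$ such that $g_a=1$ on fixed arcs, $g_a\ge1$ on free arcs, and $1\le g_a=g_{\hat a}\le2$ on bundled arcs.

We build a mixed graph $M(D)$. Fixed and free arcs are kept as ordinary arcs. Each bundled arc $a$ is subdivided by two *new* vertices into a directed path

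$$\text{tail of } a\ \to\ u_a\ \to\ v_a\ \to\ \text{head of } a,$$

which has a *middle* arc and two *outer* arcs. For each bundled arc $a$ we also add an edge $e_a$, with reference orientation from $v_{\hat a}$ to $u_a$. Every new vertex meets one outer arc, one middle arc and one edge, and conservation there reads

$$f_{\text{outer}}=f_{\text{middle}}-f_{\text{edge}}.\tag{5}$$

Let $\mathcal F(D)$ consist of the points of $\mathcal Q(M(D))$ that equal $1$ on all edges and fixed arcs and satisfy $x(\delta(w))=4$ at every new vertex $w$.

For $g\in\mathcal G(D)$, define $x(g)$ as follows. It agrees with $g$ on fixed and free arcs, and equals $1$ on edges. For a bundled arc $a$, it equals $g_a$ on the two outer arcs and $3-g_a$ on the middle arc.

**Lemma 3.1.1** *We have $\mathcal F(D)=\{x(g):g\in\mathcal G(D)\}$, and this set is a face of $\mathcal O(M(D))$. If $g$ is integral, then $x(g)$ is a tour.*

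*Proof:* Let $x\in\mathcal F(D)$, with a circulation $f$ as in (1). At each new vertex the values of the outer and middle arcs add up to $3$. Hence the outer arcs of $a$ have a common value $g_a\in[1,2]$, and its middle arc has value $3-g_a$. Applying (5) at both ends of $e_a$ gives

$$f_{e_a}=3-2g_a=3-2g_{\hat a}.\tag{6}$$

So $x=x(g)$ for some $g\in\mathcal G(D)$. Conversely, if $g\in\mathcal G(D)$, then (6) defines edge flows in $[-1,1]$, which show that $x(g)\in\mathcal F(D)$. If $g$ is integral, these flows are $\pm1$, so $x(g)$ is a tour.

The equations defining $\mathcal F(D)$ come from inequalities valid for $\mathcal O(M(D))$. It therefore remains to prove that $x(g)$ satisfies (2). Let $y=x(g)-\mathbf 1$, and let $S$ be odd. We must show that $y(\delta(S))\ge1$.

Let $\Delta$ be the set of arcs of $D$ with exactly one end in $S\cap V(D)$. Put $r_a=1$ if $a$ is bundled and $S$ contains exactly one of $u_a,v_a$, and put $r_a=0$ for all other arcs of $D$. Since the new vertices have degree three, $|\Delta|+\sum_a r_a$ is odd.

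Suppose that $r_a=1$ for some $a\notin\Delta$. Then $\delta(S)$ contains the middle arc of $a$ and one of its outer arcs, so $y(\delta(S))\ge(2-g_a)+(g_a-1)=1$.

Otherwise $\sum_{a\in\Delta}(1+r_a)$ is odd. Consider $a\in\Delta$. If $r_a=0$, then $\delta(S)$ contains $a$ or one of its outer arcs, which contributes $g_a-1$ to $y(\delta(S))$. If $r_a=1$, then $\delta(S)$ contains its middle arc, which contributes $2-g_a$. In both cases the contribution is $|1+r_a-g_a|$. Sign the arcs of $\Delta$ according to their direction across the cut. Since $\sum_{a\in\Delta}\pm g_a=0$, we obtain

$$y(\delta(S))\ \ge\ \sum_{a\in\Delta}|1+r_a-g_a|\ \ge\ \Big|\sum_{a\in\Delta}\pm(1+r_a)\Big|\ \ge\ 1,$$

because the last sum is an odd integer. $\square$

Now take a system (4) and an integer $\lambda\ge1$. We define a bundled digraph $D_\lambda$ on the vertices $0,1,\dots,\ell$, with one bundle for each variable.

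- For each $i\ge1$, bundle $j$ contains $|B_{ij}|$ arcs between $0$ and $i$. They are directed towards $i$ if $B_{ij}>0$, and towards $0$ if $B_{ij}<0$.
- Let $h_i=b_i+\sum_jB_{ij}$. There are $\lambda+\max\{h_i,0\}$ fixed arcs from $i$ to $0$, and $\lambda+\max\{-h_i,0\}$ fixed arcs from $0$ to $i$.

If bundle $j$ carries the value $1+t_j$, conservation at $i$ says that $\sum_jB_{ij}(1+t_j)=h_i$, that is, $(Bt)_i=b_i$. Conservation at $0$ follows. Hence $\mathcal G(D_\lambda)$ is a copy of the solution set of (4).

We also need a cubic version $D^*$. Every vertex of $D_2$ has $\mu\ge2$ entering arcs and $\mu'\ge2$ leaving arcs. Replace it by a directed path of free arcs on $\mu+\mu'-2$ vertices. Attach first the entering and then the leaving arcs along this path, two at each end and one at each inner vertex. The result is cubic and strongly connected. Each element of $\mathcal G(D_2)$ extends uniquely to a circulation of $D^*$. The flow on a free arc is a nonempty sum of entering flows or of leaving flows, so it is at least $1$.

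In both constructions, $x(g)$ is an affine function of $t$ with integer coefficients, and each $1+t_j$ is one of its coordinates. Lemma 3.1.1 now gives the following.

**Lemma 3.1.2** *Let $D$ be $D_\lambda$ or $D^*$. There is an affine bijection from the solutions of (4) onto $\mathcal F(D)$ that preserves denominators and takes $0/1$ solutions to tours. If the system has size $s$, then $M(D^*)$ is cubic and has $O(s)$ links.*

Let $\beta$ be the number of bundled arcs of $D$, and let $A_0$ be its set of fixed arcs. Define a cost vector $c^D$ and a number $K^D$ by

$$(c^D)^\top x=\sum_{w\text{ new}}x(\delta(w))+x(E)+x(A_0),\qquad K^D=9\beta+|A_0|.$$

If $x\in\mathcal Q(M(D))$ satisfies (3), then

$$(c^D)^\top x\ge K^D,\quad\text{with equality if and only if } x\in\mathcal F(D).\tag{7}$$

### 3.2 From formulas to systems

We now construct systems for which a solution of small denominator is as informative as a $0/1$ solution. The first step is to express congruences by equations with small coefficients.

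**Lemma 3.2.1** *Consider homogeneous linear congruences modulo a prime $p$, in variables $t$ and $u$, with $\nu$ terms in total. One can construct in polynomial time linear equations in $t$ and new variables $t'$, of size $O(\nu\log^2p)$, with the following properties.*

1. *If $t$ is a $0/1$ vector and $(t,u)$ satisfies the congruences for some integral $u$, then $t$ extends to a $0/1$ solution of the equations.*
2. *If $(t,t')$ solves the equations and $q(t,t')$ is integral, then $(qt,u)$ satisfies the congruences for some integral $u$.*

*Proof:* Let $d$ be the least integer with $2^d>p$. Replace each variable of $u$ by a binary expansion with $d$ new variables as digits. Each congruence becomes $\sum_{j=1}^ra_j\xi_j\equiv0$, where $0\le a_j<p$ and each $\xi_j$ is a digit or a variable of $t$. Replace it by the equation

$$\sum_{j=1}^ra_j\xi_j-p(\xi_{r+1}+\dots+\xi_{2r})=0,\tag{8}$$

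with $r$ further variables. These equations have properties 1 and 2.

To reduce the coefficients, write the coefficient of $\xi_j$ in (8) as $\sum_{h=0}^{d-1}2^ha_{jh}$, with $a_{jh}\in\{0,\pm1\}$. Replace (8) by

$$\sum_{j=1}^{2r}a_{jh}\xi_j+\kappa_h=2\kappa_{h+1}\quad\text{for } 0\le h<d.\tag{9}$$

Here $\kappa_0=\kappa_d=0$, and every other $\kappa_h$ stands for a sum of $2r$ new variables minus a sum of $2r$ more. Adding the equations (9) with multipliers $2^h$ gives (8). Conversely, a $0/1$ solution of (8) satisfies (9) with

$$\kappa_h=\sum_{i<h}2^{i-h}\sum_ja_{ji}\xi_j=-\sum_{i\ge h}2^{i-h}\sum_ja_{ji}\xi_j.$$

The first expression shows that $|\kappa_h|\le2r$, and the second that $\kappa_h$ is an integer. So the solution extends with $0/1$ values. The equations (9) have size $O(rd)$, and the numbers $r$ add up to at most $\nu d$. $\square$

We use one fact from computer algebra. A *linear straight-line program* is a sequence of instructions $u\leftarrow\gamma u'+\gamma'u''$ with constants $\gamma,\gamma'$. Consider the Vandermonde matrix $(w^j)$, indexed by $w\in\mathbb F_p$ and $0\le j<p$. Multiplication by this matrix, and by its transpose, can be performed by linear straight-line programs over $\mathbb F_p$ of length $O(p\log^3p)$, constructible in time polynomial in $p$. These are fast multipoint evaluation [6, Chapter 10] and its transpose [2].

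For a formula $\Phi$, let $|\Phi|\ge2$ denote its length.

**Theorem 3.2.2** *Given a 3-CNF formula $\Phi$ and a positive integer $N$, one can construct, in time polynomial in $|\Phi|$ and $N$, a system of size $O(|\Phi|^3N^2\log^5(|\Phi|N))$ with the following properties. If $\Phi$ is satisfiable, the system has a $0/1$ solution. If the system has a solution of denominator at most $N$, then $\Phi$ is satisfiable.*

*Proof:* Let $z_1,\dots,z_n$ be the variables of $\Phi$, and fix one clause $C_1$. Choose a prime $p$ with $nN<p\le2nN$. For each clause $C$, let $\Lambda(C)$ be the set of the at most seven pairs $\tau=(C,\sigma)$, where $\sigma$ is an assignment to the variables of $C$ that satisfies $C$. (Tautological clauses are discarded.)

For every such $\tau$, introduce variables $t(\tau)$ and $t(\tau,\alpha,w)$ in $[0,1]$, for all $\alpha,w\in\mathbb F_p$. Impose the equations

$$\sum_{\tau\in\Lambda(C)}t(\tau)=1\ \text{ for all } C,\qquad \sum_wt(\tau,\alpha,w)=t(\tau)\ \text{ for all }\tau,\alpha,\tag{10}$$

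$$\sum_{\tau\in\Lambda(C)}t(\tau,\alpha,w)=\sum_{\tau\in\Lambda(C_1)}t(\tau,\alpha,w)\quad\text{for all } C,\alpha,w,\tag{11}$$

$$t((C,\sigma),i,w)=0\quad\text{if } z_i \text{ occurs in } C \text{ and } w\ne\sigma(z_i).\tag{12}$$

For every $\tau$ and $1\le j\le N$, introduce also the unknown coefficients of a polynomial $\pi_{\tau,j}\in\mathbb F_p[X]$ of degree at most $(n-1)j$, and require

$$\sum_wt(\tau,\alpha,w)\,w^j\equiv\pi_{\tau,j}(\alpha)\pmod p\quad\text{for all }\alpha.\tag{13}$$

For each $\tau$, the left sides of (13) are computed by $p$ products with the transposed Vandermonde matrix, and the right sides by $N$ products with the matrix itself. Each instruction is a homogeneous congruence with three terms. So (13) is expressed by congruences with $O(|\Phi|p^2\log^3p)$ terms in total. Apply Lemma 3.2.1 to them, bound all new variables between $0$ and $1$, and discard variables that do not occur. Together with (10)–(12), this gives a system of the stated size.

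Suppose that $z$ satisfies $\Phi$. Let $Z\in\mathbb F_p[X]$ have degree less than $n$, with $Z(i)=z_i$ for $1\le i\le n$. For every $\tau$ that agrees with $z$, set $t(\tau)=1$, set $t(\tau,\alpha,Z(\alpha))=1$ for all $\alpha$, and set $\pi_{\tau,j}=Z^j$. Set the other variables of $t$ and the other polynomials to zero. Then (10)–(13) hold, so the system has a $0/1$ solution.

Conversely, take a solution of denominator $q\le N$. Let $W(\tau,\alpha)$ be the multiset in which each $w\in\mathbb F_p$ has multiplicity $q\,t(\tau,\alpha,w)$. By (10), its cardinality $q_\tau=q\,t(\tau)$ does not depend on $\alpha$, and $\sum_{\tau\in\Lambda(C)}q_\tau=q$. By Lemma 3.2.1, for $1\le j\le N$ there are polynomials $\pi_{\tau,j}$ of degree at most $(n-1)j$ such that $\pi_{\tau,j}(\alpha)$ is the $j$th power sum of $W(\tau,\alpha)$.

Since $q_\tau<p$, we can define polynomials $e_{\tau,j}\in\mathbb F_p[X]$ by Newton's identities:

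$$e_{\tau,0}=1,\qquad j\,e_{\tau,j}=\sum_{i=1}^j(-1)^{i-1}e_{\tau,j-i}\,\pi_{\tau,i}\quad\text{for } 1\le j\le q_\tau.$$

By induction, $e_{\tau,j}$ has degree at most $(n-1)j$. The polynomial

$$G_\tau(X,Y)=\sum_{j=0}^{q_\tau}(-1)^je_{\tau,j}(X)\,Y^{q_\tau-j}$$

then satisfies

$$G_\tau(\alpha,Y)=\prod_{w\in W(\tau,\alpha)}(Y-w)\quad\text{for all }\alpha\in\mathbb F_p.\tag{14}$$

For each clause $C$, the product $\prod_{\tau\in\Lambda(C)}G_\tau$ is monic of degree $q$ in $Y$, and has degree at most $(n-1)q<p$ in $X$. By (11) and (14), these products agree at all $p$ values of $X$. Hence they are all the same polynomial $G$.

Let $H$ be an irreducible factor of $G$ in $\mathbb F_p[X,Y]$. Since $G$ is monic in $Y$, we may take $H$ to be monic and of positive degree in $Y$. By unique factorization, each clause $C$ has a pair $\tau=(C,\sigma_C)$ such that $H$ divides $G_\tau$. If $z_i$ occurs in $C$, then (12) and (14) show that $H(i,Y)$ is a positive power of $Y-\sigma_C(z_i)$. Thus $\sigma_C(z_i)$ does not depend on $C$, and the assignments $\sigma_C$ combine into an assignment satisfying $\Phi$. $\square$

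## 4 Tighter relaxations

We first study the odd-cut relaxation, which requires no complexity assumption. We then turn to arbitrary tractable tightenings.

### 4.1 Odd-cut constraints

**Theorem 4.1.1** *Every rational polytope is affinely isomorphic to a face of $\mathcal O(M)$, and to a face of $\mathcal O^1(M)$, for some cubic mixed graph $M$.*

*Proof:* After scaling and translation, the polytope lies in the unit cube and is described by inequalities $a^\top t\le a_0$ with integer data. Replace each of them by $a^\top t+Ut'=a_0$, where $t'\in[0,1]$ is a new variable and $U$ is a sufficiently large integer. Lemmas 3.1.1 and 3.1.2 give the claim for $\mathcal O(M(D^*))$. By (6), each point of $\mathcal F(D^*)$ determines its circulation, so the corresponding face of $\mathcal O^1(M(D^*))$ is isomorphic to $\mathcal F(D^*)$. $\square$

Next we determine the order of growth of the denominators.

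**Theorem 4.1.2** *Every extreme point of $\mathcal O^1(M)$ has denominator at most $10^m$. For every $n\ge1$ there is a cubic mixed graph $M$ with $O(n)$ links such that $\mathcal O^1(M)$ has an extreme point of denominator $2^n$. Moreover, for some costs in $\{0,1,2,3\}$ on this graph, the optimal value and every rational optimal dual solution have denominator at least $2^n$.*

*Proof:* For the lower bounds, let $D=D^*$ come from the system

$$t_0=1,\qquad 2t_j=t_{j-1}\quad\text{for } 1\le j\le n.$$

Then $\mathcal F(D)$ is a single point of denominator $2^n$. By (6), it lifts to an extreme point of $\mathcal O^1(M(D))$ whose edge variables are the numbers $t_j$ and $1-t_j$. This extreme point also has denominator $2^n$.

Obtain $c$ from $c^D$ by adding $1$ on an outer arc of the bundle of $t_n$. The entries of $c$ lie in $\{0,1,2,3\}$. The chosen arc has value at least $1$ everywhere, and value $1+2^{-n}$ on $\mathcal F(D)$. By (7),

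$$K^D+1<L_{\mathcal O}(M(D),c)\le K^D+1+2^{-n}.$$

So the optimal value has denominator at least $2^n$. The dual objective has integer coefficients, which gives the same bound for optimal dual solutions.

For the upper bound, take an extreme point of $\mathcal O^1(M)$. Let $x$ be its projection, and let $y=x-\mathbf 1$. Call $S$ *tight* if it is odd and $y(\delta(S))=1$. Two sets *overlap* if they meet and neither contains the other. We uncross in the usual way (see [9]).

If two tight sets $S,S'$ overlap, then one of the pairs $\{S\cap S',S\cup S'\}$ and $\{S\setminus S',S'\setminus S\}$ consists of odd sets. The sum of the cut vectors of that pair is at most the sum of those of $S$ and $S'$. Hence both of its sets are tight, and the two sums differ only on links where $y$ vanishes.

Let $\mathcal L$ be a maximal laminar family of tight sets. We claim that its rows, together with the tight bounds, span the rows of all tight sets. Otherwise, choose an exception $S$ that overlaps as few members of $\mathcal L$ as possible, and uncross it with one of them. Both new sets overlap fewer members, so their rows lie in the span. Then so does the row of $S$, a contradiction.

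The extreme point therefore solves a nonsingular square system consisting of conservation equations, bounds, and the cut equations of a laminar family. From the row of each set in this family, subtract the original rows of its maximal proper subsets in the family. This preserves the determinant.

Consider now the column of a variable whose link has ends $u$ and $v$. Among the cut rows it can be nonzero only at the smallest set containing $u$, the smallest containing $v$, and the smallest containing both. Its entry has absolute value at most $2$ at the last of these, and at most $1$ elsewhere. The column also has at most two entries $\pm1$ in conservation rows and at most two in bound rows. So its squared norm is at most $10$. There are at most $2m$ columns, and Hadamard's inequality and Cramer's rule give the bound $10^m$. $\square$

### 4.2 Fractionality

Theorem 4.1.2 leaves open the possibility that further inequalities remove all the complicated extreme points. We show that no tractable choice does so, unless P = NP. The first lemma passes from values to solutions.

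**Lemma 4.2.1** *If $\mathcal R$ has fractionality at most $k$ on $M$, then every $c\ge\mathbf 0$ is minimized over $\mathcal R(M)$ at a point of denominator at most $k$.*

*Proof:* The minimum is attained at an extreme point $x$ of $\mathcal R(M)+\mathbb R_+^m$, and this point lies in $\mathcal R(M)$. Let $q$ be its denominator. The entries of $qx$ together with $q$ have greatest common divisor $1$, so some integral vector $u$ satisfies $u^\top(qx)\equiv1\pmod q$.

The cost vectors minimized over $\mathcal R(M)+\mathbb R_+^m$ at $x$ form a full-dimensional cone in $\mathbb R_+^m$. This cone contains a vector $c'\in u+q\mathbb Z^m$. Then $L_{\mathcal R}(M,c')=c'^\top x$ has denominator $q$, so $q\le k$. $\square$

**Lemma 4.2.2** *Let $D$ be $D_\lambda$ or $D^*$ for the system that Theorem 3.2.2 constructs from $\Phi$ and $N$, and let $M=M(D)$. Suppose that $\mathcal R$ has fractionality at most $N$ on $M$, and that*

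$$x(\delta(v))>4-\frac1N\quad\text{for all } x\in\mathcal R(M) \text{ and all } v \text{ with } d(v)=3.\tag{15}$$

*Then $\Phi$ is satisfiable if and only if $L_{\mathcal R}(M,c^D)\le K^D$.*

*Proof:* If $\Phi$ is satisfiable, the system has a $0/1$ solution. By Lemma 3.1.2, it gives a tour of cost $K^D$, and this tour belongs to $\mathcal R(M)$.

Conversely, suppose that $L_{\mathcal R}(M,c^D)\le K^D$. By Lemma 4.2.1 there is an optimal point $x$ of denominator $q\le N$. At a vertex of degree three, $x(\delta(v))$ is a multiple of $1/q$ greater than $4-1/q$, so $x$ satisfies (3). By (7), $x\in\mathcal F(D)$. Hence the system has a solution of denominator $q$, and $\Phi$ is satisfiable. $\square$

**Theorem 4.2.3** *Let $0<\epsilon<\frac12$, and let $\mathcal R$ be a tractable tightening on cubic mixed graphs that implies (3). Unless P = NP, its fractionality exceeds $m^{1/2-\epsilon}$ on infinitely many cubic mixed graphs.*

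*Proof:* Suppose that the fractionality is at most $m^{1/2-\epsilon}$, with finitely many exceptions. Given $\Phi$, put $N=|\Phi|^r$, where $r=\lceil1/\epsilon\rceil$, and construct $M=M(D^*)$ as in Lemma 4.2.2. This takes polynomial time. The system has more than $N$ variables, so

$$N\le m=O\big(|\Phi|^{2r+3}\log^5|\Phi|\big).$$

We have $(2r+3)(\frac12-\epsilon)<r$. So for all sufficiently long formulas, $M$ is not an exception and $m^{1/2-\epsilon}\le N$. Condition (15) follows from (3). By Lemma 4.2.2, one evaluation of $L_{\mathcal R}$ decides whether $\Phi$ is satisfiable. $\square$

### 4.3 Integrality ratio

We now measure what is lost by insisting on small fractionality. For a rational $\eta>0$, let $\mathcal C_\eta$ be the class of mixed graphs $M(D)$ with the following property: if $D$ has $\beta$ bundled arcs, then its other arcs contain at least $3\beta/\eta$ arc-disjoint directed paths from each vertex of $D$ to each other vertex. On this class the constraints (3) almost close the gap, for all nonnegative costs.

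**Theorem 4.3.1** *On $\mathcal C_\eta$, the integrality ratio of $\mathcal T$ is at most $1+\eta$, and that of $\mathcal Q$ is at most $\frac43(1+\eta)$.*

*Proof:* If $x\in\mathcal Q(M)$, then $\frac43x\in\mathcal T(M)$. So it suffices to prove the first claim. Let $x\in\mathcal T(M)$, with a circulation $f$ as in (1). We first round the middle arcs, edges and outer arcs, using one random number $\theta$ uniform in $[0,1)$.

For a middle arc $a$, put $F_a=\lfloor x_a+\theta\rfloor$. For an edge with $|f_e|\ge1$, put $F_e=\lfloor f_e+\theta\rfloor$. These have expectations $x_a$ and $f_e$, and $\mathbb E\,\omega(F_e)=|f_e|\le x_e$.

For an edge with $|f_e|<1$, define

$$\rho=\max\{|f_e|,\,2-x_e\}\le1,\qquad \rho^\pm=\tfrac12(\rho\pm f_e)\ge0.$$

Put $F_e=1$ if $\theta\ge1-\rho^+$, put $F_e=-1$ if $\theta<\rho^-$, and put $F_e=0$ otherwise. Then $\mathbb E\,F_e=f_e$ and $\mathbb E\,\omega(F_e)=2-\rho\le x_e$.

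Define $F$ on the outer arcs by (5), so that its expectation there is $x$. We check that these values are at least $1$. Let a middle arc $a$ and an edge $e$ meet at a new vertex. The constraints of $\mathcal T(M)$ at this vertex give

$$x_a\ge1,\qquad x_a-f_e\ge1,\qquad 2x_a-f_e+x_e\ge4.\tag{16}$$

If $|f_e|\ge1$, the second inequality gives $F_a-F_e\ge1$. If $|f_e|<1$, then (16) gives

$$x_a-1\ge\max\{0,\ f_e,\ \tfrac12(2-x_e+f_e)\}=\rho^+.$$

Hence $F_e=1$ implies $F_a\ge2$. Since $F_a\ge1$ always holds, again $F_a-F_e\ge1$.

Fix $\theta$ so that the rounded links, with edges charged $\omega(F_e)$ times, cost no more than they do under $x$. Keep the value $x$ on the remaining arcs. Conservation holds at the new vertices. Each of the $2\beta$ outer arcs has changed by at most $3$, so the positive excesses at the vertices of $D$ add up to at most $3\beta$.

Send these excesses to the vertices with a deficit, spreading each shipment evenly over the arc-disjoint paths given by the definition of $\mathcal C_\eta$. This adds at most $\eta$ to each remaining arc. Since $x\ge\mathbf 1$, the total cost is now at most $(1+\eta)c^\top x$.

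The remaining arcs carry a feasible flow for a problem with lower bounds $1$ and integer demands determined by $F$. Replace it by an integral flow of no greater cost. The result is an integral circulation that is at least $1$ on all arcs, and it gives a tour of cost at most $(1+\eta)c^\top x$. $\square$

**Theorem 4.3.2** *Let $k$ be a positive integer, and let $\mathcal C$ be the class of cubic mixed graphs or one of the classes $\mathcal C_\eta$. Unless P = NP, every tractable tightening on $\mathcal C$ of fractionality at most $k$ has integrality ratio at least $4k/(4k-1)$. In particular, under the same assumption, a tractable tightening that keeps either conclusion of Theorem 2.1 has ratio at least $\frac43$.*

*Proof:* Given $\Phi$, apply Theorem 3.2.2 with $N=k$, and let $s$ be the size of the system. The graph $M(D^*)$ is cubic, and $M(D_\lambda)\in\mathcal C_\eta$ for $\lambda=\lceil3s/\eta\rceil$. Both can be constructed in polynomial time. If (15) held on all graphs of $\mathcal C$, Lemma 4.2.2 would imply P = NP.

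So there are $M\in\mathcal C$, a point $x\in\mathcal R(M)$ and a vertex $v$ of degree three with $x(\delta(v))\le4-1/k$. Give cost $1$ to the links of $\delta(v)$ and cost $0$ to all others. Every tour costs at least $4$, while the value of $\mathcal R$ is at most $4-1/k$. $\square$

Thus, assuming P $\ne$ NP, the best ratio on $\mathcal C_\eta$ among tractable tightenings with integer values lies between $\frac43$ and $\frac43(1+\eta)$. The standard relaxation is optimal among them to within the factor $1+\eta$.

For general $k$, the violation $1/k$ in the last proof is the exact threshold for finding a single solution.

**Theorem 4.3.3** *Fix a positive integer $k$. Given $M$ and $c\ge\mathbf 0$, one can find in polynomial time a point $x\in\mathcal Q(M)$ such that $kx$ is integral, $c^\top x\le\mathrm{OPT}(M,c)$, and $x(\delta(v))\ge4-1/k$ at every vertex of degree three. If the last inequalities are required to be strict, the task is NP-hard.*

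*Proof:* Take an optimal point $x$ of $\mathcal T(M)$, with a circulation $f$. For each arc put $y_a=x_a-1$. For each edge put $h_e=f_e/x_e\in[-1,1]$ and $y_{e^\pm}=\frac12(x_e-1)(1\pm h_e)\ge0$. Then

$$x_e=1+y_{e^+}+y_{e^-},\qquad f_e=h_e+y_{e^+}-y_{e^-}.\tag{17}$$

Regard $e^+$ and $e^-$ as opposite arcs, so that $(y,h)$ is a flow with integer demands. At each vertex $v$, pass all entering $y$-flow through one extra arc, and all leaving $y$-flow through another. The flows on these two arcs add up to $x(\delta(v))-d(v)$.

By the integrality of network flows, we can round every flow value up or down to a multiple of $1/k$ without increasing the cost. Through (17), the result defines a point of $\mathcal Q(M)$. At a vertex of degree three, the sum on the two extra arcs was at least $1$ and has decreased by less than $2/k$. Being a multiple of $1/k$, it is at least $1-1/k$.

With strict inequalities, the point found would satisfy (3). As in Lemma 4.2.2 with $N=k$, comparing its cost with $K^D$ would then decide satisfiability. $\square$

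## 5 Open problems

There is a wide gap between the lower bound $m^{1/2-\epsilon}$ of Theorem 4.2.3 and the exponential denominators of the odd-cut relaxation. We do not know whether some tractable tightening that implies (3) has polynomially bounded fractionality.

For $k\ge2$, we do not know whether Theorem 4.3.2 is sharp. The points of Theorem 4.3.3 are found separately for each cost vector, and need not be the optima of one polyhedron. It remains possible that the bound $\frac43$ holds for every fixed $k$.

Finally, we have shown that $\frac43$ is sharp for integer values only on the classes $\mathcal C_\eta$, as $\eta$ tends to zero. It would be interesting to determine the best ratio of a tractable tightening with integer values on all mixed graphs.
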